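# Always-Feasible Forecast Recovery in Distributed EV Charging: Sharp Cost Bounds and the Exact Number of Fleet Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an attack cuts electric vehicles (EVs) off from a distributed charging iteration, they must fall back on schedules computed from a forecast. Islam et al. proved that their fallback converges if it happens to leave a feasible problem, bounded the station's cost only in the absence of congestion, and showed optimality up to a factor of two. We give a capacity-aware fallback that is feasible and convergent for every forecast, every set of victims, and every attack onset. Each victim loses at most its movable energy times an effective forecast error that ignores underpredicted congestion prices. This constant is optimal even without a capacity limit. With a forecast of the base load, the station's loss is at most the sum of such terms over the victims alone, under any congestion. When the error level is known, an explicit rule attains the exact minimax loss for every integer charging duration. Finally, over $T\ge2$ slots, feasibility can be guaranteed from continuous additive fleet features if and only if there are at least $\binom{T+1}{3}+T-1$ of them. For an hourly day this number is 2,323, compared with the 73 used previously.

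## I. Introduction

EVs usually stay plugged in longer than they need to charge, so a station can move their demand into cheap hours while respecting its power rating. The alternating direction method of multipliers (ADMM) [2] computes such schedules through repeated exchanges between an operator and the vehicles.

Islam et al. [1] secured these exchanges with threshold signatures, which turn a falsified message into a missing one. An EV that misses a message fixes its schedule from a certified price forecast, and the rest of the fleet continues. The victims, however, may all choose the same slots. If they leave too little capacity, the iteration cannot converge, and this occurs in the experiments of [1].

A recovery rule should therefore meet three requirements: *feasibility* under every attack, *proportionality* of the damage to the energy of the victims, and *optimality* of the dependence on the forecast error. Feasibility alone is easy to obtain by planning the fallback schedules jointly. The difficulty is that a joint plan couples the EVs, so an error might grow along a chain of vehicles that displace one another. We prove that it does not, and we determine how much fleet information feasibility requires. Table I summarizes the results.

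**Table I. Comparison with the recovery guarantees of [1]** (notation in Sections II–IV)

| | [1, Thms. 2–4] | This paper |
|---|---|---|
| Feasibility and convergence | Conditional | Always |
| Loss of a victim | $E_i\epsilon_i$ + anchor term | $\min\{\kappa_i\eta,\ n_i\eta^2/(8\beta)\}$, with $\kappa_i\le E_i$ |
| Loss of the station | Needs headroom and no congestion | Needs neither |
| Minimax constant | Between $E_i/2$ and $E_i$ | $\kappa_i$; or $V_i$ for known error level and integer duration |
| Additive features | $3T+1$, insufficient | Exactly $\binom{T+1}{3}+T-1$ needed |

### A. Related Work and Research Gaps

The closest work is [1], whose model we retain. Feasible methods for distributed resource allocation [4] keep every iterate within the constraints but do not concern forecasts. Mukhi and Abate [5] represent the flexibility of a fleet exactly by one permutahedron per charging window, using $\binom{T+2}{3}$ additive parameters, and disaggregate any aggregate schedule. Our feature construction builds on their idea.

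For minimax regret with interval costs, optimizing at the midpoint is within a factor of two of optimal [6], and randomized rules are studied in [7]. Manski [8] and Stoye [9] derive fractional minimax-regret rules for choosing one treatment, which corresponds to a price-taking EV that needs one slot. Our exchange argument adapts the cycle-decomposition method of sensitivity and proximity analysis [10], [11]. Dimension arguments for lower bounds have precedents for economic messages [12] and for sums of features [13].

Three gaps remain. First, the recovery of [1] can be infeasible, and the information needed to prevent this is unknown. Second, its station-level bound excludes congestion and contains terms that are not controlled by the forecast error. Third, its upper and lower bounds differ by a factor of two.

### B. Contributions

- *Unconditional recovery:* We prove convergence and cost bounds for every attack and under any congestion (Theorem 1).
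- *Sharp constants:* We show that both constants in the victim's bound are optimal. For a known error level, we find the minimax loss exactly for integer durations and within a quarter slot of charging otherwise (Theorem 2).
- *Exact information requirement:* We determine the least number of additive features that guarantees feasibility. For linear preferences, one more feature yields all of Theorem 1 (Theorem 3).

Sections II–IV present the system, the threat model, and the recovery. Section V gives examples, Section VI discusses limitations, and Section VII concludes. The proofs are in the Appendix.

## II. System Model and Distributed Coordination

### A. System Model

Time consists of the unit slots $\mathcal T=\{1,\dots,T\}$. EV $i\in\mathcal N=\{1,\dots,N\}$ submits a *registration* $(\mathcal T_i,p_i,E_i)$. Its window $\mathcal T_i$ is an interval of $n_i$ slots starting at $a_i$, its rate limit is $p_i>0$, and its energy satisfies $0<E_i\le n_ip_i$. Let
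$$H(W,m)=\{u\in[0,1]^T:\ u=0\text{ outside }W,\ \mathbf 1^\top u=m\}.$$
The admissible schedules are $\mathcal X_i=p_iH(\mathcal T_i,m_i)$, where $m_i=E_i/p_i$ is the charging duration. The preference cost is
$$\varphi_i(x)=\omega\sum_{t\in\mathcal T_i}(t-a_i)x(t)+\frac\beta2\|x-x_i^{\rm p}\|_2^2,\qquad \omega,\beta\ge0 .$$
Here $x_i^{\rm p}(t)=p_i[m_i-(t-a_i)]_0^1$ on $\mathcal T_i$ and zero elsewhere, and $[\cdot]_0^1$ clips to $[0,1]$. An EV with $\varphi_i\equiv0$ is a *price taker*.

Write $\Sigma x=\sum_ix_i$ for the aggregate load. Up to a constant, the grid cost is $J(z)=\sum_tq(t)z(t)^2+b^\top z$, where $q(t)>0$ and $b(t)=2q(t)D(t)+c(t)$ for the base load $D$ and tariff $c$. Put $\bar q=\max_tq(t)$. For a station with rating $P$, the problem is
$$\min_{x\in\mathcal F}\ F(x)=J(\Sigma x)+\sum_i\varphi_i(x_i),\qquad \mathcal F=\Big\{x\in\prod_i\mathcal X_i:\ \Sigma x\le P\mathbf 1\Big\}.\tag{1}$$

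**Assumption 1 (Feasibility).** $\mathcal F\neq\emptyset$.

The *loss* of a schedule at prices $w$ is
$$L_i^w(x)=w^\top x+\varphi_i(x)-\min_{x'\in\mathcal X_i}\big[w^\top x'+\varphi_i(x')\big].$$
A *benign optimum* is a Karush–Kuhn–Tucker point $(x^*,z^*,\lambda^*)$ of (1). That is, $x^*\in\mathcal F$, $z^*=\Sigma x^*$, $L_i^{\lambda^*}(x_i^*)=0$ for all $i$, and the congestion premium $\nu=\lambda^*-\nabla J(z^*)$ satisfies
$$\nu(t)\ge0\ \text{ if }z^*(t)>0,\qquad \nu(t)\le0\ \text{ if }z^*(t)<P.\tag{2}$$
We write $L_i=L_i^{\lambda^*}$ and $F^*=F(x^*)$. The span of $h$ on $W$ is $\mathrm{sp}_W(h)=\max_Wh-\min_Wh$, and $\mathrm{sp}=\mathrm{sp}_{\mathcal T}$.

### B. Coordination via Sharing-Form ADMM

For a penalty $\rho>0$, the operator broadcasts $v^k=(z^k-\Sigma x^k)/N-\lambda^k/\rho$, and the updates are
$$\begin{aligned}
x_i^{k+1}&=\arg\min_{x\in\mathcal X_i}\ \varphi_i(x)+\tfrac\rho2\|x-x_i^k-v^k\|_2^2,\\
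z^{k+1}&=\arg\min_{0\le z\le P\mathbf 1}\ J(z)-\lambda^{k\top}z+\tfrac\rho{2N}\|z-\Sigma x^{k+1}\|_2^2,\\
\lambda^{k+1}&=\lambda^k+\tfrac\rho N(\Sigma x^{k+1}-z^{k+1}).
\end{aligned}$$

**Lemma 1 (Convergence; [1, Lemma 1 and Thm. 2], from [3, Thm. 8]).** *Under Assumption 1, the iteration converges from any state to a primal–dual optimum. This remains true if some sets $\mathcal X_i$ are replaced by one of their points, provided that the resulting problem is feasible.*

## III. Threat Model

We use the erasure model to which [1, Cor. 3] reduces its attacks. Every EV receives a certified setup message computed from the registrations and forecasts. The adversary then selects any set $\mathcal A\subseteq\mathcal N$ and, for each $i\in\mathcal A$, an iteration at which that EV stops coordinating. From then on, the EV is assigned a fixed schedule $\hat x_i$. Let $\mathcal P_{\mathcal A}$ be problem (1) with these schedules fixed, and let $F_{\mathcal A}$ be its optimal value.

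In [1], $\hat x_i$ minimizes $\varphi_i(x)+\hat\lambda^\top x+\frac{\tilde\rho}2\|x-r_i\|_2^2$, where $\hat\lambda$ is a price forecast and $r_i$ is the last accepted schedule. With $\epsilon_i=\mathrm{sp}_{\mathcal T_i}(\hat\lambda-\lambda^*)$, that paper proves
$$L_i(\hat x_i)\le E_i\epsilon_i+\tfrac{\tilde\rho}2\|x_i^*-r_i\|_2^2.\tag{3}$$
Convergence requires $\mathcal P_{\mathcal A}$ to be feasible. The gap $F_{\mathcal A}-F^*$ is bounded by the sum of (3) over $\mathcal A$ plus $\bar q\|\sum_{\mathcal A}(\hat x_i-x_i^*)\|_2^2$, under two further hypotheses: the victims' extra load fits within $P\mathbf 1-z^*$, and $0<z^*(t)<P$ in every slot.

## IV. Proposed Recovery Framework

### A. Capacity-Aware Recovery

The setup message supplies an estimate $\hat J$ of the grid cost, of one of two kinds:

- a *price forecast*, $\hat J(z)=\hat\lambda^\top z$;
- a *load forecast*, $\hat J(z)=\sum_tq(t)z(t)^2+\hat b^\top z$, with $\hat b(t)=2q(t)\hat D(t)+c(t)$.

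Both $\hat\lambda$ and the base-load forecast $\hat D$ are available at setup in [1]. The recovery schedules are
$$\hat x\in\arg\min_{x\in\mathcal F}\ \hat F(x),\qquad \hat F(x)=\hat J(\Sigma x)+\sum_i\varphi_i(x_i).\tag{4}$$
Every erased EV is assigned its component $\hat x_i$. This includes EVs with missing or invalid uploads, which [1] freezes at their last upload.

The operator already holds the registrations, because it recomputes every upload. If $\beta>0$, it suffices to append to the setup message the dual price $\pi\in\mathbb R^T$ of (4), that is, the analogue of $\lambda^*$ for $\hat J$. Strict convexity then gives
$$\hat x_i=\arg\min_{x\in\mathcal X_i}\ \varphi_i(x)+\pi^\top x.\tag{5}$$
Each EV thus needs one projection and no additional round of communication.

### B. Recovery From Additive Fleet Features

The schedules can also be computed without any optimization by the operator, and for every $\beta\ge0$. By $Q$ *additive features* we mean a vector $\sum_i\sigma(\mathcal T_i,p_i,E_i)\in\mathbb R^Q$, where $\sigma$ is continuous in $(p,E)$ for each window. The forecaster of [1] uses $3T+1$ such features: the total energy and, in each slot, the number, total rated power, and total average power of the available EVs.

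A *feature rule* selects each $\hat x_i\in\mathcal X_i$ as an arbitrary function of $i$, its registration, $N$, the features, and data independent of the fleet. The rule is *safe* if $\hat x\in\mathcal F$ for every fleet satisfying Assumption 1. Equivalently, $\mathcal P_{\mathcal A}$ is feasible for every $\mathcal A$.

To construct such a rule, fix an integer $K\ge1$ and a public bound $\bar p$ on the rates. Give EV $i$ the class $g=(W,j,l)=(\mathcal T_i,\lceil Km_i\rceil,\lceil Kp_i/\bar p\rceil)$, and put $\theta_i=j-Km_i\in[0,1)$. The features are
$$w_g^-=\sum_{i\in g}p_i\theta_i,\qquad w_g^+=\sum_{i\in g}p_i(1-\theta_i).$$
Let $a=\min W$. Define $\Gamma_g(u)$ as the sum over $t\in W$ of the continuous piecewise linear functions of $u(t)$ that vanish at zero and have slope
$$\omega(t-a)+\beta\,\frac{l\bar p}K\Big(\frac sK-\Big[\frac jK-(t-a)\Big]_0^1\Big)\quad\text{on }\Big(\frac{s-1}K,\frac sK\Big),\quad s=1,\dots,K.\tag{6}$$
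These functions are convex. Every EV computes the minimum-norm solution of the same problem, whose size is independent of $N$:
$$\begin{aligned}\min\ \ &\hat J(z)+\sum_{g,\pm}w_g^\pm\Gamma_g(u_g^\pm)\\ \text{s.t.}\ \ &z=\sum_{g,\pm}w_g^\pm u_g^\pm\le P\mathbf 1,\quad u_g^-\in H\big(W,\tfrac{j-1}K\big),\quad u_g^+\in H\big(W,\tfrac jK\big).\end{aligned}\tag{7}$$
EV $i$ in class $g$ then takes
$$\hat x_i=p_i\big(\theta_iu_g^-+(1-\theta_i)u_g^+\big).\tag{8}$$

### C. Theoretical Guarantees

The analysis rests on the fact that any group of EVs can switch from one feasible plan to another while disturbing the aggregate by no more than the energy that the group moves.

**Lemma 2 (Exchange).** *Let $x,x'\in\mathcal F$, $\mathcal A\subseteq\mathcal N$, and $M=\frac12\|\sum_{\mathcal A}(x_i'-x_i)\|_1$. There is $y\in\mathcal F$ with $y_i=x_i'$ for all $i\in\mathcal A$ such that:*

*(a) $\|\Sigma y-\Sigma x\|_1\le2M$ and $\sum_{j\notin\mathcal A}\|y_j-x_j\|_1\le2(T-1)M$.*

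*(b) The plan $y'=x+x'-y$ lies in $\mathcal F$, and $G(y)+G(y')\le G(x)+G(x')$ whenever $G$ is a sum of univariate convex functions of the entries of a plan and of its aggregate.*

Define the *movable energy* of EV $i$ and its loss bound by
$$\kappa_i=\min\{E_i,\ n_ip_i-E_i,\ \lfloor n_i/2\rfloor p_i\},\qquad \psi_i(\epsilon)=\min\Big\{\kappa_i\epsilon,\ \frac{n_i\epsilon^2}{8\beta}\Big\},\tag{9}$$
where the quadratic term is omitted if $\beta=0$. Let $d=\nabla\hat J(z^*)-\lambda^*$, which is $\hat\lambda-\lambda^*$ for a price forecast, and let $\epsilon_i=\mathrm{sp}_{\mathcal T_i}(d)$. The *effective error* is
$$\eta=\max\big(\{0\}\cup\{d(s)-d(t):\ z^*(s)>0,\ z^*(t)<P\}\big).\tag{10}$$

**Theorem 1 (Unconditional convergence and cost of recovery).** *Under Assumption 1, the recovery (4) has the following properties for every forecast, every erasure pattern, and every benign optimum.*

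*(a) Convergence: $\mathcal P_{\mathcal A}$ is feasible, and the iteration converges to a primal–dual optimum of it.*

*(b) Loss of a victim: Every EV satisfies*
$$L_i(\hat x_i)\le\psi_i(\eta),\qquad\text{and}\qquad \eta\le\min\big\{\mathrm{sp}(d),\ \mathrm{sp}\big(\nabla\hat J(z^*)-\nabla J(z^*)\big)\big\}.$$
*Moreover, $\sum_{\mathcal N}L_i(\hat x_i)\le\sum_{\mathcal N}\psi_i(\epsilon_i)$. For a price forecast, $L_i(\hat x_i)\le\psi_i(\epsilon_i)$ whenever $\Sigma\hat x<P$ throughout $\mathcal T_i$.*

*(c) Loss of the station: With $M=\frac12\|\sum_{\mathcal A}(\hat x_i-x_i^*)\|_1$,*
$$F_{\mathcal A}-F^*\le\sum_{i\in\mathcal A}\psi_i(\eta)+\mathrm{sp}(\nu)M+2\bar qM^2 .$$
*Here $M\le\sum_{\mathcal A}\kappa_i$, and $M\le\frac\eta{4\beta}\sum_{\mathcal A}n_i$ if $\beta>0$.*

*(d) Load forecasts: For a load forecast with $\delta=\mathrm{sp}(\hat b-b)$,*
$$F_{\mathcal A}-F^*\le\min\Big\{\sum_{i\in\mathcal A}\psi_i(\delta),\ \ \frac{\delta^2}{16}\sum_t\frac1{q(t)}\Big\}.$$

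*The bounds in (c) and (d) also bound the total loss of all $N$ EVs at the limit of the iteration.*

Unlike (3), part (b) has no anchor term, and it is quadratic in the error when $\beta>0$. Lowering a price forecast in a congested slot never increases $\eta$, whereas missed congestion is the cause of the failures reported in [1]. Part (d) depends only on the forecast error and the registrations of the victims, and its second term does not grow with their number.

We next show that the constants cannot be improved, even for one EV that faces no capacity limit. As in [1, Thm. 4(b)], a *local rule* maps a forecast $\hat w$ to a schedule, which is evaluated at the true prices $w$. Randomization does not help, since the loss is convex. Put
$$V_i=E_i\Big(1-\frac{E_i}{n_ip_i}\Big).$$

**Theorem 2 (Minimax constants).**

*(a) Unknown error level: If a local rule guarantees a price taker $L_i^w\le C\,\mathrm{sp}_{\mathcal T_i}(w-\hat w)$ for all $w,\hat w$, with $C\ge0$, then $C\ge\kappa_i$.*

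*(b) Quadratic regime: If $\beta>0$, $n_i$ is even, and $\epsilon\le2\beta\min\{E_i/n_i,\ p_i-E_i/n_i\}$, then every local rule loses at least $n_i\epsilon^2/(8\beta)$ for some $w,\hat w$ with error span $\epsilon$.*

*(c) Known error level: If $\mathrm{sp}_{\mathcal T_i}(w-\hat w)\le\epsilon$, then, for any convex $\varphi_i$, the schedule*
$$\hat x_i\in\arg\min_{x\in\mathcal X_i}\ \varphi_i(x)+\hat w^\top x+\frac{\epsilon}{2p_i}\|x\|_2^2\tag{11}$$
*satisfies $L_i^w(\hat x_i)\le\epsilon V_i$. No local rule guarantees a price taker less than*
$$\epsilon\max_{s\in\{0,\dots,n_i\}}\Big[\min\{E_i,sp_i\}-\frac{sE_i}{n_i}\Big].$$
*This quantity equals $\epsilon V_i$ if $m_i$ is an integer and is always at least $\epsilon(V_i-p_i/4)$.*

*(d) Fleet version: Add $\sum_i\bar\epsilon_i\|x_i\|_2^2/(2p_i)$ to the objective of (4). Then Theorem 1(a) still holds. If $\epsilon_i\le\bar\epsilon_i$ for all $i$, then $\sum_{\mathcal N}L_i(\hat x_i)\le\sum_{\mathcal N}\bar\epsilon_iV_i$. For a load forecast with $\mathrm{sp}_{\mathcal T_i}(\hat b-b)\le\bar\epsilon_i$ for all $i$, every attack satisfies $F_{\mathcal A}-F^*\le\sum_{\mathcal N}\bar\epsilon_iV_i$.*

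Part (c) is also exact when $E_i<p_i$, after replacing $p_i$ by $E_i$, which leaves $\mathcal X_i$ unchanged. Rule (11) has the form of the rule in [1], with uniform charging as the anchor and $\tilde\rho=\epsilon/p_i$.

It remains to determine how much fleet information is needed. Let $Q_T=\binom{T+1}3+T-1$.

**Theorem 3 (Exact number of fleet features).** *Let $T\ge2$ and $P>0$.*

*(a) A safe rule with $Q$ additive features exists if and only if $Q\ge Q_T$. For price takers, the lower bound persists even if the EVs are also given an exact benign price.*

*(b) Rule (8) is safe and uses $2K^2\binom{T+2}3$ sums over the registrations. With $\zeta=4T\beta\bar p/K$, it satisfies $L_i(\hat x_i)\le\kappa_i(\eta+\zeta)$ and, for a load forecast, $F_{\mathcal A}-F^*\le(\delta+\zeta)\sum_{\mathcal A}\kappa_i$.*

*(c) If $\beta=0$, then $Q_T+1$ additive features suffice to compute an exact solution of (4).*

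The summands in (b) are only piecewise continuous, whereas the features in (a) and (c) are continuous. Part (a) does not conflict with (5), because $\pi$ is not additive.

## V. Numerical Examples

The following instances with price takers explain the form of the theorems. They use one observation. If a plan $x\in\mathcal F$ consists of best responses to $w$, and $\nu$ satisfies (2) at $z=\Sigma x$, then $w$ is a benign price for $b(t)=w(t)-\nu(t)-2q(t)z(t)$. Adding a constant to $b$ and $w$ makes the base load nonnegative and changes no loss or span.

*One victim defeats the features of [1].* Let $T=4$ and $P=2$. Two fleets share the EV $(\{2,3\},1,2)$ and the victim $(\{2,3\},1,1)$. The first also contains $(\{1\},2,1)$, $(\{2\},2,1)$, and $(\{3,4\},2,2)$, and the second is its mirror image. Both are feasible and have the same $3T+1$ features. The victim must charge entirely in slot 3 in the first fleet and in slot 2 in the second. If it misses the first broadcast, every forecaster and rule based on these features fails on one of them.

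*Errors outside the window must count.* Let $P=1$, take the EVs $(\{1,2\},1,1)$ and $(\{2,3\},1,1)$, and let $\hat\lambda=(1,0,1)$. The price $(1,0,0)$ can be benign and gives $\epsilon_1=0$ and $L_1=\hat x_1(1)$. Symmetrically, $(0,0,1)$ gives $\epsilon_2=0$ and $L_2=\hat x_2(3)$. Feasibility forces one of these losses to be at least $1/2$. Hence no always-feasible rule can replace $\eta$ by $\epsilon_i$ for every EV.

*The extra terms in Theorem 1(c) are necessary.* Let $T=2$, let $q$ be constant, and take one EV with $E_1=p_1=P$. The exact forecast $\hat\lambda=\lambda^*=0$ is consistent with $z^*=(P,0)$ and $\nu=(\mu,0)$ for any $\mu\ge0$, and with the mirror image. Every schedule has $M\ge P/2$ in one of these cases, and its gap is exactly $\mu M+2qM^2$. Thus (c) holds with equality, and the station-level bound of [1] cannot hold under congestion.

*The constant $V_i$ cannot hold for each EV under congestion.* Take $(\{1,2\},1,1)$, $(\{2,3\},1,1)$, $(\{2,\dots,6\},1,3)$, and $(\{2\},2,2)$, with $P=3$, forecast zero, and error level one. The prices $\mathbf 1_{\{1\}}$, $\mathbf 1_{\{3\}}$, and $\mathbf 1_S$ for each pair $S\subset\{4,5,6\}$ can all be benign. To achieve $V_1=V_2=1/2$, the first two EVs must take all the remaining capacity of slot 2. The third then loses at least $4/3>V_3=6/5$ for some $S$.

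*Size of the effective error.* If the tariff itself is the price forecast and $q$ is constant, Theorem 1(b) gives $\eta\le2q\max_t(D(t)+z^*(t))$. The high-demand day of [1] has $q=2\times10^{-6}$ and a peak of 2,859 kW, so $\eta<0.012$ USD/kWh without any learning. The average window spans reported there are 0.188 for the tariff and 0.055 for the best learned model. These figures concern different days and indicate only the scale.

## VI. Discussion and Limitations

The guarantees require more work at setup than the rule of [1]: either one quadratic program over the registrations, or a longer feature vector from which the EVs solve (7). If the true grid cost could be certified at setup, (4) would simply return the benign optimum. The results concern the setting of [1], in which only forecasts are certified.

There are three further limitations. First, the erasure model inherits the assumptions of [1], including a correct setup message and the exclusion of signals falsified identically for all EVs. Second, the recovery ignores the progress of ADMM, so after a late attack with a poor forecast, keeping the last iterate may be cheaper when it is feasible. Third, Theorem 2(c) leaves an additive gap of at most $\epsilon p_i/4$ for noninteger durations above one slot. We report no new simulations.

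## VII. Conclusion

Forecast-based recovery can be made feasible under every attack while retaining the loss constant that is optimal for an isolated EV with an unknown error level. With a load forecast, the damage to the station is bounded by the victims' movable energy times the forecast error, regardless of congestion. Guaranteeing feasibility from continuous additive statistics takes exactly $\binom{T+1}3+T-1$ of them.

## Appendix: Proofs

We begin with facts used repeatedly. For $S\subseteq\mathcal T_i$ of size $s$, the energy $\mathbf 1_S^\top x$ ranges, over $x\in\mathcal X_i$, from $\max\{0,E_i-(n_i-s)p_i\}$ to $\min\{E_i,sp_i\}$. This interval has length $\min\{E_i,\,n_ip_i-E_i,\,sp_i,\,(n_i-s)p_i\}$, whose maximum is $\kappa_i$, attained at $s=\lfloor n_i/2\rfloor$.

Let $\xi$ be the difference of two schedules in $\mathcal X_i$. Since $\mathbf 1^\top\xi=0$, we have $\frac12\|\xi\|_1=\max_S\mathbf 1_S^\top\xi\le\kappa_i$. Centering $h$, and maximizing coordinatewise for the quadratic term of $\psi_i$, gives
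$$|h^\top\xi|\le\tfrac12\mathrm{sp}_{\mathcal T_i}(h)\|\xi\|_1,\qquad \tfrac\epsilon2\|\xi\|_1-\tfrac\beta2\|\xi\|_2^2\le\psi_i(\epsilon).\tag{12}$$
The first inequality, also used in [1], holds for any zero-sum vector if the span is taken over $\mathcal T$.

For $y\in\mathcal F$ and $\Delta=\Sigma y-z^*$, we have $\sum_jL_j(y_j)=\lambda^{*\top}\Delta+\sum_j[\varphi_j(y_j)-\varphi_j(x_j^*)]$. Convexity of $\hat J$ and expansion of $J$ therefore give
$$\sum_jL_j(y_j)\le\hat F(y)-\hat F(x^*)-d^\top\Delta,\tag{13}$$
$$F(y)-F^*=\sum_jL_j(y_j)-\nu^\top\Delta+\sum_tq(t)\Delta(t)^2.\tag{14}$$
For a load forecast, we also have
$$F(y)-F^*=\hat F(y)-\hat F(x^*)+(b-\hat b)^\top\Delta.\tag{15}$$
Finally, $\Delta(s)<0$ implies $z^*(s)>0$, and $\Delta(t)>0$ implies $z^*(t)<P$. The positive and negative parts of $\Delta$ have equal mass, so (10) and (2) yield
$$-d^\top\Delta\le\tfrac\eta2\|\Delta\|_1,\qquad \nu^\top\Delta\le0.\tag{16}$$

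*Proof of Lemma 2:* Form a matrix $R$ with one column per slot and the rows
$$R_{\mathcal A}=\sum_{i\in\mathcal A}(x_i'-x_i),\qquad R_j=x_j'-x_j\ \ (j\notin\mathcal A),\qquad R_0=\Sigma x-\Sigma x'.$$
All row and column sums vanish. Represent a positive entry by an arc from its row to its column, and a negative entry by the reverse arc, with flow equal to its absolute value. This flow is a circulation, and hence a nonnegative combination of simple directed cycles.

Keep only the cycles through the row $\mathcal A$, and let $R'$ be the corresponding matrix. Its row and column sums vanish, each entry lies between zero and the entry of $R$, and $R'_{\mathcal A}=R_{\mathcal A}$. Each kept cycle leaves the row $\mathcal A$ exactly once, so their total weight is $M$. Set $y_i=x_i'$ on $\mathcal A$ and $y_j=x_j+R_j'$ elsewhere. Then $\Sigma y-\Sigma x=-R_0'$.

A simple cycle visits at most $T$ columns, hence at most $T$ rows, and uses two arcs at each. This proves (a).

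Every entry of $y$ lies between the corresponding entries of $x$ and $x'$, and the same holds for $y'$ and for both aggregates. Each EV's energy is preserved, so $y,y'\in\mathcal F$. Moving two numbers toward each other while preserving their sum cannot increase the sum of their values under a convex function. Applying this to each term of $G$ proves (b). ∎

*Proof of Theorem 1:* (a) The plan $\hat x$ is feasible for every $\mathcal P_{\mathcal A}$. Apply Lemma 1 after the last erasure.

For the other parts, put $\xi_i=\hat x_i-x_i^*$, and apply Lemma 2 to $(x^*,\hat x,\mathcal A)$. Then $\Delta=\Sigma y-z^*$ satisfies
$$\|\Delta\|_1\le2M\le\sum_{i\in\mathcal A}\|\xi_i\|_1.$$
Let $\hat q=0$ for a price forecast and $\hat q=q$ for a load forecast. Since $\hat x$ minimizes the quadratic $\hat F$ on the convex set $\mathcal F$, the difference $\hat F(y')-\hat F(\hat x)$ is at least its second-order term in $y'-\hat x=x^*-y$. Lemma 2(b) thus gives
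$$\hat F(y)-\hat F(x^*)\le\hat F(\hat x)-\hat F(y')\le-\frac\beta2\sum_{i\in\mathcal A}\|\xi_i\|_2^2-\sum_t\hat q(t)\Delta(t)^2.\tag{17}$$
Combining (13), (16), (17), and (12), we obtain
$$\sum_{j\in\mathcal N}L_j(y_j)\le\sum_{i\in\mathcal A}\Big[\frac\eta2\|\xi_i\|_1-\frac\beta2\|\xi_i\|_2^2\Big]\le\sum_{i\in\mathcal A}\psi_i(\eta).\tag{18}$$

(b) The plan $\hat x$ does not depend on $\mathcal A$, and all losses are nonnegative. Taking $\mathcal A=\{i\}$ in (18) therefore gives $L_i(\hat x_i)\le\psi_i(\eta)$.

Clearly $\eta\le\mathrm{sp}(d)$. For $s,t$ as in (10), condition (2) gives $d(s)-d(t)\le(d+\nu)(s)-(d+\nu)(t)$. Since $d+\nu=\nabla\hat J(z^*)-\nabla J(z^*)$, the second bound on $\eta$ follows.

For $\mathcal A=\mathcal N$, we have $y=\hat x$, and (13) and (17) bound the total loss by $\sum_i[-d^\top\xi_i-\frac\beta2\|\xi_i\|_2^2]$. By (12), each term is at most $\psi_i(\epsilon_i)$.

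For a price forecast with $\Sigma\hat x<P$ on $\mathcal T_i$, the schedule $\hat x_i$ minimizes $\hat\lambda^\top x+\varphi_i(x)$ on $\mathcal X_i$ locally, and hence globally. Comparing with $x_i^*$ gives $L_i(\hat x_i)\le-d^\top\xi_i-\frac\beta2\|\xi_i\|_2^2\le\psi_i(\epsilon_i)$.

(c) The plan $y$ is feasible for $\mathcal P_{\mathcal A}$, so $F_{\mathcal A}\le F(y)$. The positive and negative parts of $\Delta$ each have mass at most $M$. Hence $-\nu^\top\Delta\le\mathrm{sp}(\nu)M$ and $\|\Delta\|_2^2\le2M^2$, and (14) and (18) give the bound.

The estimate $M\le\sum_{\mathcal A}\kappa_i$ follows from $\|\xi_i\|_1\le2\kappa_i$. If $\beta>0$, strong convexity gives $L_i(\hat x_i)\ge\frac\beta2\|\xi_i\|_2^2$. Then (18) for $\{i\}$ yields $\beta\|\xi_i\|_1^2/n_i\le\beta\|\xi_i\|_2^2\le\frac\eta2\|\xi_i\|_1$, so $\|\xi_i\|_1\le n_i\eta/(2\beta)$.

(d) By (15) and (17),
$$F_{\mathcal A}-F^*\le\frac\delta2\|\Delta\|_1-\frac\beta2\sum_{i\in\mathcal A}\|\xi_i\|_2^2-\sum_tq(t)\Delta(t)^2.$$
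Dropping the last term and using (12) gives the first bound. Dropping the middle term and maximizing over each $\Delta(t)$ gives the second.

The final assertion follows from (14) and (16), applied to the limit plan. ∎

*Proof of Theorem 2:* (a) Take $S\subseteq\mathcal T_i$ of size $\lfloor n_i/2\rfloor$ and $\hat w=-\tau\mathbf 1_S$ with $\tau>0$. The loss at $w=\hat w$ must be zero, so the rule maximizes $\mathbf 1_S^\top x$. At $w=\mathbf 1_S$, the same schedule loses $\kappa_i$, and the error span is at most $1+\tau$. Let $\tau\to0$.

(b) Let $u$ be uniform charging and $\hat w=-\nabla\varphi_i(u)$. Let $h$ equal $\epsilon/2$ on half of $\mathcal T_i$, $-\epsilon/2$ on the other half, and zero elsewhere. By hypothesis, $u\mp h/\beta\in\mathcal X_i$, so $L_i^{\hat w\pm h}(x)=\frac\beta2\|x-u\pm h/\beta\|_2^2$. The average of these two losses is at least $\|h\|_2^2/(2\beta)=n_i\epsilon^2/(8\beta)$.

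(c) We claim that, for $x,x'\in\mathcal X_i$ and $\mathrm{sp}_{\mathcal T_i}(h)\le\epsilon$,
$$h^\top(x-x')+\frac\epsilon{p_i}x^\top(x'-x)\le\epsilon V_i.\tag{19}$$
Adding a constant to $h$, assume $0\le h\le\epsilon$ on $\mathcal T_i$. In each slot of the window,
$$h(t)\big(x(t)-x'(t)\big)\le\epsilon\max\{0,\,x(t)-x'(t)\}\le\epsilon\,x(t)\big(1-x'(t)/p_i\big),$$
because $x(t),x'(t)\in[0,p_i]$. The left side of (19) is therefore at most $\epsilon(E_i-\|x\|_2^2/p_i)$, and $\|x\|_2^2\ge E_i^2/n_i$ proves the claim.

The optimality condition of (11) states that, for every $x'\in\mathcal X_i$,
$$\varphi_i(\hat x_i)-\varphi_i(x')+\hat w^\top(\hat x_i-x')\le\frac\epsilon{p_i}\hat x_i^\top(x'-\hat x_i).$$
Add $(w-\hat w)^\top(\hat x_i-x')$ to both sides and apply (19) to obtain the upper bound.

For the lower bound, let $\hat w=0$ and $w=-\epsilon\mathbf 1_S$, where $S$ is a uniformly random $s$-element subset of $\mathcal T_i$. Every schedule has expected loss $\epsilon(\min\{E_i,sp_i\}-sE_i/n_i)$. Let $\theta$ be the fractional part of $m_i$. Averaging over $s=\lfloor m_i\rfloor$ and $s=\lceil m_i\rceil$ with weights $1-\theta$ and $\theta$ gives $\epsilon(V_i-p_i\theta(1-\theta))$. Together with the upper bound, this proves the last two assertions.

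(d) The plan still lies in $\mathcal F$, which gives convergence. Its optimality condition is
$$\hat F(\hat x)-\hat F(x^*)\le\sum_i\frac{\bar\epsilon_i}{p_i}\hat x_i^\top(x_i^*-\hat x_i).$$
Insert this into (13) with $y=\hat x$, and apply (19) to each EV with $h=-d$. For the last claim, use (15) with $h=b-\hat b$, together with $F_{\mathcal A}\le F(\hat x)$. ∎

*Proof of Theorem 3:* We prove (b) and (c) before (a).

(b) A window $W$ has $K^2|W|$ classes, and $\sum_W|W|=\binom{T+2}3$, which gives the count. Put $\tilde\varphi_i(x)=p_i\Gamma_g(x/p_i)$ for $i\in g$, and let $\tilde F$ be $\hat F$ with $\tilde\varphi_i$ in place of $\varphi_i$. We first show that (8) minimizes $\tilde F$ on $\mathcal F$.

Formula (8) maps any feasible point of (7) to a plan in $\mathcal F$ with the same aggregate and, by convexity, no larger cost.

Conversely, take $x\in\mathcal F$ and $i\in g=(W,j,l)$. Write $Kx_i/p_i=k+f$ with $k\in\{0,\dots,K-1\}^W$ and $f\in[0,1]^W$. Then $\mathbf 1^\top f=r-\theta_i$ for the integer $r=j-\mathbf 1^\top k$. The polytope $\{f\in[0,1]^W:r-1\le\mathbf 1^\top f\le r\}$ has only 0–1 vertices. Express $f$ as a convex combination of them and group the vertices by their sum. This gives
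$$x_i/p_i=\theta_iu_i^-+(1-\theta_i)u_i^+,\qquad u_i^-\in H\big(W,\tfrac{j-1}K\big),\quad u_i^+\in H\big(W,\tfrac jK\big),$$
where each vector of positive weight lies in the cell $(k+[0,1]^W)/K$. Since $\Gamma_g$ is affine on this cell, the split preserves cost. Now average the vectors $u_i^-$ and $u_i^+$ within each class, with weights $p_i\theta_i$ and $p_i(1-\theta_i)$, choosing variables of total weight zero arbitrarily. The result is feasible for (7), with the same aggregate and no larger cost. Hence (7) is feasible, and (8) is safe and minimizes $\tilde F$.

At $x(t)=p_iu$, the slope of $\varphi_i$ is $\omega(t-a)+\beta p_i(u-[m_i-(t-a)]_0^1)$. The last factor lies in $[-1,1]$. It differs from its counterpart in (6) by at most $1/K$, because both of its terms are rounded up by at most $1/K$. Also $p_i\le l\bar p/K\le\min\{\bar p,\,p_i+\bar p/K\}$. Thus the slopes differ by at most $2\beta\bar p/K$, and $\hat F-\tilde F$ is Lipschitz with this constant in the $\ell_1$ norm.

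Apply Lemma 2 to $(x^*,\hat x,\mathcal A)$. Its part (b) and the optimality of $\hat x$ give $\tilde F(y)\le\tilde F(x^*)$. Its part (a) gives $\sum_j\|y_j-x_j^*\|_1\le2T\sum_{\mathcal A}\kappa_i$ and $\|\Delta\|_1\le2\sum_{\mathcal A}\kappa_i$. Therefore $\hat F(y)-\hat F(x^*)\le\zeta\sum_{\mathcal A}\kappa_i$. The first bound follows from (13) and (16) with $\mathcal A=\{i\}$, and the second from (15).

(c) For $\beta=0$, take $K=1$. Then $\tilde F=\hat F$, and $\Gamma_g$ is linear and depends only on $W$. Variables of (7) that range over the same set $H(W,m)$ can therefore be taken equal. Their combined weight is the continuous additive feature
$$w_{W,m}=\sum_{i:\mathcal T_i=W}\max\{0,\ p_i-|E_i-mp_i|\}.$$
The terms with $m=0$ vanish. Those with $m=|W|$ contribute only a constant preference cost and the fixed load $z^{\rm fix}=\sum_Ww_{W,|W|}\mathbf 1_W$. It thus suffices to know $z^{\rm fix}$ and the weights with $1\le m<|W|$. These are $T+\sum_{n=2}^T(T-n+1)(n-1)=Q_T+1$ features.

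(a) *Sufficiency.* Feasibility does not depend on the preferences. By the constructions above, the aggregates of $\prod_i\mathcal X_i$ are exactly the vectors
$$z=z^{\rm fix}+\sum_{W}\sum_{1\le m<|W|}w_{W,m}u_{W,m},\qquad u_{W,m}\in H(W,m),$$
and (8) disaggregates them. Let all EVs use the minimum-norm choice of $(u_{W,m})$ that minimizes $\max_tz(t)$. Under Assumption 1, this peak is at most $P$. The minimizers do not change when a constant is added to $z^{\rm fix}$, so only the $T-1$ differences $z^{\rm fix}(t)-z^{\rm fix}(1)$ are needed. This leaves $Q_T$ features.

*Necessity.* Suppose that a safe rule uses $Q<Q_T$ features. Let $\mathcal K$ consist of the pairs $(W,m)$ with integer $1\le m<|W|$ and the pairs $(\{t\},1)$, so that $|\mathcal K|=Q_T+1$. For $\alpha\in\mathbb R_{>0}^{\mathcal K}$, let the block $\mathcal G(\alpha)$ contain one EV $(W,\alpha_{W,m},m\alpha_{W,m})$ per pair. Its set of aggregates is the polytope $B(\alpha)=\sum_{\mathcal K}\alpha_{W,m}H(W,m)$.

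*Step 1: $B(\alpha)$ determines $\alpha$.* We have $\max_{z\in B(\alpha)}\mathbf 1_S^\top z=\sum_{\mathcal K}\alpha_{W,m}f_{W,m}(S)$, where $f_{W,m}(S)=\min\{m,|S\cap W|\}$. It suffices to show that these set functions are linearly independent.

Suppose a vanishing combination involves a window with at least two slots. Choose an inclusion-maximal such window $W=\{s,\dots,t\}$ and an $m$ with nonzero coefficient. Take $S\subseteq W\setminus\{s,t\}$ of size $m-1$, and apply the functional
$$f\mapsto f(S\cup\{s\})+f(S\cup\{t\})-f(S)-f(S\cup\{s,t\}).$$
It vanishes on $f_{W',m'}$ unless $W'$ contains both $s$ and $t$, and hence contains $W$. On $f_{W,m'}$, it equals one if $m'=m$ and zero otherwise. The chosen coefficient is therefore zero, a contradiction. The remaining functions $f_{\{t\},1}$ are independent, as evaluation at singletons shows.

*Step 2: two blocks with equal features.* Fix $\alpha^0>0$ with total energy $P/4$. The vectors with this total energy form an affine space of dimension $Q_T$. Consider a small sphere around $\alpha^0$ in it.

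Let $u(\alpha)$ be the aggregate of $\mathcal G(\alpha)$ under uniform charging. The EV with window $\{t,t+1\}$ can shift half of its energy in either direction, and these directions span all zero-sum vectors. The vector $u(\alpha^0)-u(\alpha)$ is zero-sum and tends to zero with the radius. Hence, for a sufficiently small radius, $u(\alpha^0)\in B(\alpha)$ for every $\alpha$ on the sphere.

The Borsuk–Ulam theorem [14] states that a continuous map from the $k$-sphere to $\mathbb R^k$ identifies a pair of antipodal points. With $k=Q_T-1\ge Q$, it gives $\alpha\ne\alpha'$ whose blocks have equal features. The polytopes $B(\alpha)$ and $B(\alpha')$ intersect and, by Step 1, are distinct.

*Step 3: three full stations.* After possibly swapping the blocks, choose $z^0\in B(\alpha)\setminus B(\alpha')$. Let $v$ be the last point of $B(\alpha')$ on the segment from $u(\alpha^0)$ to $z^0$. Then
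$$v\in B(\alpha)\cap B(\alpha'),\qquad \tfrac12(v+z^0)\notin B(\alpha').\tag{20}$$
Let $\mathcal R$ contain, for each $t$, one EV with window $\{t\}$ and with rate and energy $P-v(t)-z^0(t)>0$. Consider the fleets
$$\big(\mathcal G(\alpha),\mathcal G(\alpha),\mathcal R\big),\qquad\big(\mathcal G(\alpha'),\mathcal G(\alpha),\mathcal R\big),\qquad\big(\mathcal G(\alpha),\mathcal G(\alpha'),\mathcal R\big).$$
They have the same size and features. Each is feasible, with the block aggregates $v$ and $z^0$ in a suitable order. Each has total energy $TP$, so a safe rule must fill every slot exactly.

Let $z_1,z_2$ be the block aggregates that the rule produces in the first fleet, so that $z_1+z_2=v+z^0$. In the second fleet, the EVs of the second block have unchanged inputs and again produce $z_2$. The first block must then produce $z_1$, so $z_1\in B(\alpha')$. The third fleet likewise gives $z_2\in B(\alpha')$. By convexity, $\frac12(v+z^0)\in B(\alpha')$, which contradicts (20).

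For price takers, the constant price $\max_t\nabla J(P\mathbf 1)(t)$ is benign in all three fleets, so revealing it does not distinguish them. ∎

## References

[1] M. M. Islam, M. Ismail, H. Kurban, A. Takiddin, and E. Serpedin, "Fair and efficient distributed EV charging coordination using threshold cryptography and machine learning," arXiv:2611.17577, 2026.

[2] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, no. 1, 2011.

[3] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Math. Program.*, vol. 55, 1992.

[4] X. Wu, S. Magnússon, and M. Johansson, "A new family of feasible methods for distributed resource allocation," arXiv:2103.15207, 2021.

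[5] K. Mukhi and A. Abate, "An exact characterisation of flexibility in populations of electric vehicles," arXiv:2306.16824, 2023.

[6] A. Kasperski and P. Zieliński, "An approximation algorithm for interval data minmax regret combinatorial optimization problems," *Inf. Process. Lett.*, vol. 97, no. 5, 2006.

[7] A. Mastin, P. Jaillet, and S. Chin, "Randomized minmax regret for combinatorial optimization under uncertainty," arXiv:1401.7043, 2014.

[8] C. F. Manski, "Minimax-regret treatment choice with missing outcome data," *J. Econometrics*, vol. 139, no. 1, 2007.

[9] J. Stoye, "Minimax regret treatment choice with incomplete data and many treatments," *Econometric Theory*, vol. 23, no. 1, 2007.

[10] F. Granot and A. F. Veinott, Jr., "Substitutes, complements and ripples in network flows," *Math. Oper. Res.*, vol. 10, no. 3, 1985.

[11] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *J. ACM*, vol. 37, no. 4, 1990.

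[12] K. Mount and S. Reiter, "The informational size of message spaces," *J. Econ. Theory*, vol. 8, no. 2, 1974.

[13] E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne, and I. Posner, "Universal approximation of functions on sets," *J. Mach. Learn. Res.*, vol. 23, 2022.

[14] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.
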